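# A Threshold for Online Learning of STRIPS Action Models under Persistent Perception Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns an action model by acting often gets its facts from a classifier, and a classifier that misreads a state may misread it at every visit. We determine, asymptotically in the branching factor $b$, how frequent such errors can be before exact online learning becomes infeasible. We consider deterministic STRIPS domains with a bounded number of preconditions and effects per operator. The readings of a state are drawn at random on the first visit and never change. The agent notices failed actions and recognises states it has already visited.

For every $\varepsilon>0$ and all large $b$, suppose that each atom is misread with probability at most $(1-\varepsilon)/b$. Then an agent with no teacher and no reset can learn, with high probability, exactly which plans are executable from its final state. It also learns the states they reach, except for a listed set of polynomial size. The number of executed actions is polynomial in the size of the grounding and in the diameter. At error rate $1/b$, every agent needs exponentially many actions in the worst case. The upper bound rests on a polynomial-time decoder that does not know the action model and recovers all but polynomially many true states of a trajectory of any length.

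## Introduction

A planning agent placed in a new environment has to produce its own training data. Lamanna et al. (2021a) showed how to do this for STRIPS. Their algorithm, OLAM, plans towards states in which some action has an uncertain outcome and then tries that action. When no such state is reachable, the learned model is *correct* and *integral* from the final state: it admits exactly the valid plans of the environment. OLAM needs neither a teacher nor a reset, but it must observe every state without error.

How accurate does perception have to be for such a guarantee to survive? If errors were redrawn at every look, the agent could look repeatedly and vote. A fixed classifier applied to the same image, however, gives the same answer. Under such *persistent* errors, further evidence about a state can only come from other states, through the action model that the agent is still trying to learn.

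We show that the answer depends on the branching factor $b$. Suppose that, on the first visit to a state and whatever happened before, each atom is read correctly with probability at least $\alpha$ and incorrectly with probability at most $\eta<\alpha$. The sensor may also give no answer. Put

$$I=(\alpha-\eta)\ln(\alpha/\eta).$$

Assume that the agent notices failures and recognises revisited states. We prove three results.

1. **Decoding.** Let $I>1+\ln(b+1)$ with $\alpha,\eta,b$ fixed, or let $\alpha=1-\eta$ and $\eta\le(1-\varepsilon)/b$ with $b$ large. A polynomial-time algorithm then either returns the true value of each new state or flags it. With high probability it never errs, and it flags a number of states that is polynomial in the size of the grounding. This bound does not depend on the length of the trajectory or on who chooses the actions.

2. **Learning.** Under the same conditions, and for operators of bounded size, polynomially many actions suffice to obtain OLAM's guarantee with high probability. The only loss is that the learned model may assign wrong atom values to flagged states. The polynomial also involves the diameter. As in OLAM, the agent calls a planner, and we do not bound the planning time.

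3. **Impossibility.** If $I<\ln b$, every agent needs exponentially many actions in the worst case. This holds even with resets, for domains of linear diameter with no dead ends and at most four preconditions and four effects per operator.

For a sensor that always answers, the critical error rate is therefore $(1+o(1))/b$ as $b$ grows. It does not decrease with the number of atoms or states. In particular, exact learning can be efficient when almost every observed state contains errors.

## Related work

Offline methods learn action models from incomplete or noisy states (Amir and Chang 2008; Mourão et al. 2012; Lamanna and Serafini 2024; Le, Juba, and Stern 2024). SIFT needs no state observations at all, provided that every effect changes the state (Gösgens, Jansen, and Geffner 2024). We make no such assumption, and our hard domains violate it. All these methods take their traces as input.

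Among online methods, 3SG (Certicky 2014) and OHCAM (Jewett, Solow, and Saisubramanian 2026) are designed for noisy observations, and PAL builds an explicit state machine from sensor data (Lamanna et al. 2021b). To our knowledge, no earlier work bounds the number of actions needed to learn an exact action model under persistent errors. Our exploration loop follows OLAM. It also follows the "knows what it knows" principle that a predictor which rarely abstains yields an efficient explorer (Li, Littman, and Walsh 2008). Without a teacher, a bound on the number of preconditions is needed even with perfect perception (Walsh and Littman 2008).

Persistent errors have been studied in other settings. Ron and Rubinfeld (1995) learn automata when errors are attached to input strings, so that different routes to a state give independent readings. Boczkowski et al. (2021) obtain degree-dependent thresholds for searching a tree with permanently noisy advice. Closest to our threshold is the detection of a path planted in a tree (Arias-Castro et al. 2008). Our lower bound embeds that problem in STRIPS and applies a standard change of measure.

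Our decoder discards explanations with a low score, as sequential decoding does (Fano 1963). It sums over subtrees with a recursion like that of context-tree weighting (Willems, Shtarkov, and Tjalkens 1995). The new difficulty is that the code, which here is the action model, is unknown, and the tree of visited states grows in response to the noise.

## Problem

We use the planning formalism of Lamanna et al. (2021a). The agent knows the predicates $\mathcal P$, the operator names $\mathcal O$ and the constants $\mathcal C$. There are at least as many constants as any operator has parameters. These sets give $n$ ground atoms and $m$ ground actions.

The environment is described by an unknown STRIPS domain $\mathcal M'$, the *ground-truth model* (GTM). If $\mathsf{pre}(a)\subseteq s$, action $a$ leads from state $s$ to $(s\cup\mathsf{eff}^+(a))\setminus\mathsf{eff}^-(a)$. Otherwise it fails, the state is unchanged, and the agent is told of the failure. Failed attempts count as executed actions.

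Three parameters describe the environment.

- Every operator has at most $k$ preconditions and at most $k$ effects.
- Every reachable state has at most $b$ successor states, where $b\ge2$.
- If $s$ is reachable and $s'$ is reachable from $s$, then a plan of length at most $D$ leads from $s$ to $s'$.

The agent knows $k$ and $b$, but not the diameter $D$. Dead ends are allowed.

A *place* is a visited state. Places are numbered in order of first visit, and the agent is told the number of its current place. This models the recognition of a raw observation that has been seen before. Corollary 2 removes this assumption for independent readings, at the price of an additional failure probability.

**Definition 1 (Persistent sensor).** *Let $0<\eta<\alpha$ and $\beta=1-\alpha-\eta\ge0$. On the first visit to a state, an $(\alpha,\eta)$-sensor returns a reading in $\{0,1,?\}$ for every atom. Conditionally on everything that happened before, each reading is the true value with probability at least $\alpha$, and the opposite value with probability at most $\eta$. Later visits repeat the same readings.*

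*The sensor is* standard *if all readings are independent and the two probabilities are exactly $\alpha$ and $\eta$. It has* error rate $\eta$ *if $\alpha=1-\eta$.*

The agent knows $\alpha$ and $\eta$. Within these bounds, the actual probabilities may depend on the state, the atom and the history. Readings of the same state may be arbitrarily correlated.

**Definition 2 (Exactness).** *Let $s_f$ be the agent's final state and $X$ a set of places. A domain $\mathcal M$ with a state $\hat s$ is* exact from $s_f$ outside $X$ *if, for every action sequence $\pi$:*

1. *$\pi$ is executable from $\hat s$ in $\mathcal M$ if and only if it is executable from $s_f$ in $\mathcal M'$;*
2. *in that case the two executions end in the same state, unless the execution in $\mathcal M'$ ends in $X$.*

For $X=\emptyset$, exactness implies correctness and integrity from the final state. In general, a plan that ends outside $X$ achieves the same goals in both models, even if it passes through $X$. Some exceptions are unavoidable: if no action is executable initially, the agent only ever gets one reading of each atom.

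Our positive results hold in two regimes.

- **(A)** $\alpha,\eta,b$ are fixed and $I>1+\ln(b+1)$.
- **(B)** The error rate is $\eta=(1-\varepsilon)/b$, where $0<\varepsilon<1$ and $b\ge b_0(\varepsilon)$. The bound $b_0(\varepsilon)\ge4$ comes from Lemma 1.

By Definition 1, regime (B) also covers all smaller error rates.

## Learning algorithm

The algorithm consists of a decoder, run separately for each ground atom, and an explorer that uses its answers.

Fix an atom $p$. Let $x(v)$ be its true value at place $v$, and $y(v)$ its reading. Every place $v$ other than the initial place $v_0$ was first entered from some place $v^-$, its *parent*, by some action $a(v)$. The places thus form a tree in which each has at most $b$ children.

Let $\sigma(a)\in\{0,1,\mathsf{keep}\}$ say whether $a$ deletes $p$, adds it, or leaves it unchanged. Then $x(v)=x(v^-)$ if $\sigma(a(v))=\mathsf{keep}$, and $x(v)=\sigma(a(v))$ otherwise.

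The decoder first produces guesses of which few are wrong. It then flags a small set of places containing all the wrong ones. Both steps use the same score.

**Scores.** An *annotation* gives each place a guess $g(v)\in\{0,1\}$ and marks some places, including $v_0$, as *heads*. Cutting the edge above each head splits the tree into *zones*. A place is *right* if $g(v)=x(v)$ and *wrong* otherwise. Its *vote* $z(v)$ is $1$ if the reading contradicts the guess, $-1$ if it confirms the guess, and $0$ if it is $?$.

**Definition 3 (Calibration).** *A calibration consists of numbers $F\in(1,2]$ and $\gamma,c,\rho\in(0,1]$, and weights with $0<w_{-1}\le w_0\le w_1-1$, such that*

$$1-\eta+F^b(\eta w_1+\beta w_0+\alpha w_{-1})\le F-\gamma, \tag{1}$$

$$F^\rho\left(\alpha w_1^{-\rho}+\beta w_0^{-\rho}+\eta w_{-1}^{-\rho}\right)\le e^{-c}. \tag{2}$$

Fix a calibration and write $w(v)=w_{z(v)}$. Let $\mathsf{ch}(v)$ be the set of non-head children of $v$ read so far. The *score* of $v$ is

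$$\Phi(v)=\mathbf 1[z(v)\ne1]+w(v)\,F^{\,b-|\mathsf{ch}(v)|}\prod_{t\in\mathsf{ch}(v)}\Phi(t). \tag{3}$$

Scores are at least $1$. A large score suggests a subtree of wrong guesses rooted at $v$.

Suppose that a non-head place $v$ has just been entered and $u$ is a proper ancestor of $v$ in its zone. For $t$ on the path from $u$ to $v^-$, let $O(t)$ contain the members of $\mathsf{ch}(t)$ that are not on the path to $v$. Before $v$ is read, define

$$G(u,v)=\prod_{t\text{ from }u\text{ to }v^-}\Big(w(t)\,F^{\,b-1-|O(t)|}\prod_{t'\in O(t)}\Phi(t')\Big). \tag{4}$$

For a failure probability $\delta\in(0,1)$, the decoder uses

$$\delta'=\frac{\delta}{5n},\qquad K=\left\lceil\frac{2\ln(m/\delta')}{(\alpha-\eta)^2}\right\rceil,\qquad \ell=m(K+1)+1,$$

$$L=\ln\frac{\ell\,3^\ell}{\delta'},\qquad B=(\ell+1)\left\lceil1+\frac{(\ell+1)L}{c}\right\rceil,\qquad \xi=\Big(\frac{\delta'}{B}\Big)^{1/\rho}.$$

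**Guessing.** Each place gets a *label*. The label of $v_0$ is $\star$. The $j$-th place $v$ with $a(v)=a$ gets label $(a,j)$ if $j\le K$, and the *action label* $a$ otherwise. There are $\ell$ labels. The labels $\star$ and $(a,j)$ belong to at most one place each and are called *private*.

A *hypothesis* $h$ maps private labels to $\{0,1\}$ and action labels to $\{0,1,\mathsf{keep}\}$. It defines an annotation as follows. If $v$ has label $\lambda$, then $g_h(v)=h(\lambda)$ when this is a bit, and $g_h(v)=g_h(v^-)$ otherwise. The heads are the places with private labels and the places with $g_h(v)\ne g_h(v^-)$.

With $\Phi_h$ the score of this annotation, the *evidence against* label $\lambda$ is

$$E_h(\lambda)=\prod_{\text{heads }r\text{ with label }\lambda}\frac{\Phi_h(r)}{F}.$$

The decoder maintains one hypothesis and revises a label when the evidence against it is large.

**Flagging.** When $v$ is entered, the decoder records the guess $g(v)$ of its current hypothesis. This record is never changed. The *type* of $v\ne v_0$ is $(g(v^-),a(v),g(v))$. The *recorded annotation* has guesses $g$, and its heads are $v_0$ and the first $(b+1)B+1$ places of each type.

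**Algorithm 1: decoder for one atom**

Initially $h$ maps every label to $0$. On entering a new place $v$:

1. Assign $v$ its label and record $g(v)\leftarrow g_h(v)$.
2. Use the recorded annotation. Flag $v$ if it is a head, or if $G(u,v)\ge\xi$ for every proper ancestor $u$ in its zone. Otherwise answer $g(v)$.
3. Read $y(v)$.
4. If $v$ has label $(a,K)$, set $h(a)$ to the bit read more often at the places labelled $(a,1),\dots,(a,K)$. Break ties by $0$.
5. While some label $\lambda$ that has not yet been revised has $E_h(\lambda)\ge e^L$, *revise* it: flip $h(\lambda)$ if $\lambda$ is private, and set $h(\lambda)\leftarrow\mathsf{keep}$ otherwise. Recompute the evidence after each revision.

A place is *flagged* if the decoder of some atom flags it. Otherwise the $n$ answers form its *decoded state*.

**Exploring.** For each operator, the explorer keeps a set of *candidate* schemas. Initially these are all schemas with at most $k$ preconditions and at most $k$ effects. Their total number is $N\le|\mathcal O|(2n+1)^{2k}$.

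The explorer plans in a graph whose *nodes* are all sets of ground atoms, called *state nodes*, together with the flagged places. The node of a place is the place itself if it is flagged, and its decoded state otherwise. A table, initially empty, stores outcomes of experiments. An outcome is a node or *fail*.

The outcome of action $a$ at node $q$ is defined as follows.

- If the table has an entry for $(q,a)$, that entry is the outcome.
- Otherwise, if $q$ is a state node and all candidates for the operator of $a$ predict the same result at $q$, that result is the outcome.
- Otherwise the pair $(q,a)$ is *open*.

The outcomes other than *fail* are the edges of the graph.

**Algorithm 2: explorer**

Run Algorithm 1 for every atom at every new place. Let $q$ be the node of $v_0$.

1. While a node with an open pair is reachable from $q$:
   - (a) Find a shortest path to such a node $q'$, and choose an open pair $(q',a)$.
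   - (b) Execute the path and then $a$. Let $o$ be *fail* if $a$ fails, and the node of the resulting place otherwise.
   - (c) Store $o$ in the table at $(q',a)$. If neither $q'$ nor $o$ is a flagged place, remove the candidates that contradict this entry.
   - (d) Set $q\leftarrow q'$ if $a$ failed, and $q\leftarrow o$ otherwise.
2. Choose a remaining candidate for every operator, forming a domain $\mathcal M$, and a state $\iota(v)$ for every flagged place $v$. Let $\iota$ be the identity on state nodes. Make these choices so that $\iota$ maps every table entry to a transition or failure of $\mathcal M$.
3. Return $\mathcal M$, the state $\hat s=\iota(q)$, and the set $X$ of flagged places.

Step 1(a) is a deterministic planning problem whose successor function takes polynomial time for fixed $k$. Step 2 is a single constraint satisfaction problem.

## Termination, correctness and integrity

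The GTM is fixed throughout this section. A property of a place is *predictable* if it is determined by the GTM and the history before that place is read. The annotation of a fixed hypothesis is predictable, and so is the recorded annotation. For both, being right is predictable.

We use Ville's inequality (Ville 1939): a nonnegative supermartingale that starts at $1$ ever reaches $e^\theta$ with probability at most $e^{-\theta}$.

**Lemma 1.** *A calibration exists in both regimes. In regime (B), one can take $\rho=1/2$, $c=\varepsilon^2/40$ and $\gamma=\varepsilon^2/(9b)$.*

*Proof.* In regime (A), take $F=1+1/b$ and $w_z=(\alpha/\eta)^z/(bF^b)$. The left side of (1) equals $1-\eta+1/b$, so (1) holds with $\gamma=\eta$. As a function of $\rho$, the left side of (2) equals $1$ at $\rho=0$. Its derivative there is

$$\ln(bF^{b+1})-I\le1+\ln(b+1)-I<0.$$

Hence (2) holds for some small $\rho,c>0$. Since $w_1$ is the largest weight, (2) forces $w_1>F\ge1+w_0$.

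In regime (B), take $F=1+\varepsilon/b$, $w_1=1+\varepsilon^2/9$ and $w_0=w_{-1}=\varepsilon^2/(9b)$. Since $e^{-\varepsilon}\ge1-\varepsilon+\varepsilon^2/3$,

$$b(\eta w_1+\alpha w_{-1})\le1-\varepsilon+2\varepsilon^2/9\le e^{-\varepsilon}-\varepsilon^2/9.$$

As $F^b\le e^\varepsilon$, the left side of (1) is at most $1-\eta+(1-\varepsilon^2/9)/b=F-\gamma$. For $\rho=1/2$, the left side of (2) is at most

$$\sqrt F\left((1+\varepsilon^2/9)^{-1/2}+\frac{3}{\varepsilon\sqrt b}\right).$$

As $b$ grows, this tends to $(1+\varepsilon^2/9)^{-1/2}<e^{-\varepsilon^2/40}$. So (2) holds for all $b$ from some $b_0(\varepsilon)\ge4$ on. □

**Lemma 2.** *The following hold for any predictable annotation.*

1. *Let $U$ be a set of wrong places in which membership is predictable, and let $\theta>0$. With probability at least $1-e^{-\theta}$, at all times the part of $U$ read so far satisfies*
$$\prod_{v\in U}\frac{w(v)}F\ge\exp\frac{c|U|-\theta}{\rho}.$$
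2. *If a new place $v$ is right, its score just after it is read has conditional expectation at most $F-\gamma$.*
3. *Reading a non-head place $v$ changes the score of each proper ancestor $u$ in its zone by $G(u,v)(\Phi(v)-F)$. Reading a place changes no other earlier score.*
4. *Let $S$ be a subtree of a zone, rooted at $u$ and consisting of places already read. Then $\Phi(u)\ge\prod_{t\in S}w(t)F^{\,b-|\mathsf{ch}(t)|}$. If the parent of a new non-head place $v$ lies in $S$, then $G(u,v)\ge\prod_{t\in S}w(t)$.*

*Proof.* For any function $f$ of a vote, conditionally on the past,

$$\mathbb E f(z)=f(0)+\Pr(z=1)\,(f(1)-f(0))+\Pr(z=-1)\,(f(-1)-f(0)).$$

At a wrong place, $\Pr(z=1)\ge\alpha$ and $\Pr(z=-1)\le\eta$. The function $f(z)=(F/w_z)^\rho$ is nonincreasing, so its mean is at most $e^{-c}$ by (2). Thus $\prod_{v\in U}e^c(F/w(v))^\rho$ is a supermartingale, and Ville's inequality gives part 1.

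At a right place, $\Pr(z=1)\le\eta$ and $\Pr(z=-1)\ge\alpha$. The score of a new place is $f(z)=\mathbf 1[z\ne1]+w_zF^b$. This is nondecreasing because $w_{-1}\le w_0\le w_1-1$. So (1) gives part 2.

Reading a non-head place $v$ replaces one factor $F$ in the score of $v^-$ by $\Phi(v)$. By (3), every score is an affine function of the score of each non-head child. The product of the slopes along the path is (4), which gives part 3.

The first bound in part 4 follows from (3) by induction on $S$, using $\Phi\ge1$ for children outside $S$. For the second, apply the first to the subtrees of $S$ that hang off the path in (4), and use $F\ge1$. □

Call a hypothesis $h$ *compatible* if $\sigma(a)\in\{h(a),\mathsf{keep}\}$ for every action $a$. An action label $a$ is *faulty* if $h(a)\ne\sigma(a)$. A private label is faulty if its place exists and is wrong under $g_h$. All other labels are *sound*.

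The next lemma shows that wrong guesses produce evidence against faulty labels. The obstacle is that one faulty label can accidentally correct the error of another, and so appear to be sound. The spare factors $F$ in (3) pay for these cases.

**Lemma 3.** *Let $h$ be compatible, and let $U_h$ be the set of wrong places of its annotation read so far. A zone whose head has a sound label contains only right places. Moreover,*

$$\prod_{\lambda\text{ faulty}}E_h(\lambda)\ \ge\ \prod_{v\in U_h}\frac{w(v)}F. \tag{5}$$

*Proof.* Let $v$ be a non-head place with label $a$ and a right parent. If $\sigma(a)=\mathsf{keep}$, then $x(v)=x(v^-)=g_h(v^-)=g_h(v)$. Otherwise compatibility gives $g_h(v)=h(a)=\sigma(a)=x(v)$. In both cases $v$ is right.

A head with a sound label is also right. This proves the first claim. It also shows that $U_h$ is a disjoint union of subtrees of zones, each rooted at a wrong head, and that every wrong head has a faulty label.

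Now consider any head with a faulty label. If the label is private, the head is wrong. If it is an action label $a$, then $\sigma(a)=\mathsf{keep}$. The head and its parent then have the same true value and different guesses, so one of them is wrong. Let $J$ be the number of heads with a wrong parent. There are therefore at most $|U_h|+J$ heads with faulty labels.

A place $t$ has at most $b-|\mathsf{ch}(t)|$ children that are heads. By Lemma 2(4), the product of the scores of the wrong heads is at least $F^J\prod_{v\in U_h}w(v)$. All other scores are at least $1$. Dividing by one factor $F$ for each head with a faulty label gives (5). □

**Lemma 4.** *With probability at least $1-3\delta'$, at most $B$ recorded guesses are ever wrong.*

*Proof.* We exclude three events, each of probability at most $\delta'$.

*First event.* Step 4 of Algorithm 1 sets $h(a)\ne\sigma(a)$ for some $a$ with $\sigma(a)\in\{0,1\}$. All $K$ places involved have true value $\sigma(a)$. Count $+1$ for a correct reading, $-1$ for an incorrect one and $0$ for $?$. Each count has conditional mean at least $\alpha-\eta$. By the Azuma–Hoeffding inequality, the sum is nonpositive with probability at most $e^{-K(\alpha-\eta)^2/2}\le\delta'/m$. Sum over the actions.

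*Second event.* At some time, $E_h(\lambda)\ge e^L$ for a compatible $h$ and a sound label $\lambda$. Fix $h$ and $\lambda$, and consider the process that equals $E_h(\lambda)$ if $\lambda$ is sound and $1$ otherwise. Soundness is settled before any place with label $\lambda$ is read. By Lemma 3, only right places affect the process. By Lemma 2(2) and 2(3), it is a nonnegative supermartingale starting at $1$. Ville's inequality and a union bound give probability at most $\ell\,3^\ell e^{-L}=\delta'$.

*Third event.* For some hypothesis $h$, Lemma 2(1) fails for $U_h$ with $\theta=L$. This has probability at most $3^\ell e^{-L}\le\delta'$.

Assume that none of these events occurs. An entry $h(a)$ that step 4 has not yet set affects no existing place, so in the analysis we may regard it as equal to $\sigma(a)$. With this convention the current hypothesis is compatible initially, and step 4 preserves compatibility. Step 5 revises only faulty labels. It makes them sound and also preserves compatibility.

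After step 5, all labels have evidence below $e^L$. For unrevised labels this is the exit condition of the loop, and revised labels are sound. By (5) and the exclusion of the third event, the current hypothesis then satisfies

$$\exp\frac{c|U_h|-L}{\rho}\le e^{\ell L},\qquad\text{so}\qquad |U_h|\le\frac{(\ell+1)L}{c}.$$

There are at most $\ell$ revisions, which divide the run into at most $\ell+1$ periods. Within a period, the guesses recorded in that period agree with the current hypothesis. The displayed bound holds just before each new place is entered. Each period therefore contributes at most $1+(\ell+1)L/c$ wrong guesses. □

**Lemma 5.** *With probability at least $1-5\delta'$, Algorithm 1 never gives a wrong answer and flags at most*

$$W_0=B+R+\frac{2R}{\gamma\xi\delta'}$$

*places, where $R=4m((b+1)B+1)+1+bB$.*

*Proof.* We use the recorded annotation. Let $\mathcal E$ be the event of Lemma 4.

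*On $\mathcal E$, a wrong non-head place has a wrong parent.* A non-head place $v$ is preceded by more than $(b+1)B$ places of its type. At most $B$ of them are wrong, and at most $bB$ have a wrong parent. So one of them is right and has a right parent. This shows that $a(v)$ turns the value $g(v^-)$ into the value $g(v)$. Hence $v$ is right whenever $v^-$ is.

*Wrong places are flagged.* For $j\le B$, let $U_j$ consist of the $j$-th wrong place and its wrong descendants in the same zone. Membership in $U_j$ is predictable. Apply Lemma 2(1) with $\theta=\ln(B/\delta')$ and take a union bound. With probability at least $1-\delta'$, for all $j\le B$ and at all times,

$$\prod_{t\in U_j}w(t)\ge\xi. \tag{6}$$

Assume $\mathcal E$ and (6). Let $v$ be a wrong non-head place and $u$ a proper ancestor in its zone. Then $u$ is wrong, say the $j$-th wrong place. When $v$ is entered, the part of $U_j$ already read is a subtree rooted at $u$ that contains $v^-$. Lemma 2(4) gives $G(u,v)\ge\xi$. So $v$ is flagged. Heads are always flagged, so no answer is wrong.

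*Few places are flagged.* Call a right place an *anchor* if it is a head or has a wrong parent. Being an anchor is predictable. There are at most $4m$ types, so on $\mathcal E$ there are at most $R$ anchors.

For $j\le R$, let $u$ be the $j$-th anchor. Consider the process that equals $F$ until $u$ is read and equals $\Phi(u)$ afterwards. Stop it just before reading a wrong descendant of $u$ in the same zone. On $\mathcal E$, no such descendant exists.

By Lemma 2(2) and 2(3), this process is a nonnegative supermartingale. Until it is stopped, each proper descendant $v$ in the zone lowers it by at least $\gamma G(u,v)$ in conditional expectation. Summing over these descendants and using monotone convergence gives

$$\mathbb E\sum_vG(u,v)\le F/\gamma\le2/\gamma.$$

By Markov's inequality, with probability at least $1-\delta'$ these sums total at most $2R/(\gamma\delta')$ over the first $R$ anchors.

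A right place $v$ that is not an anchor is a proper descendant of an anchor $u$ in its zone. If $v$ is flagged, then $G(u,v)\ge\xi$. On $\mathcal E$ there are thus at most $2R/(\gamma\xi\delta')$ such flagged places. Adding the anchors and the wrong places gives $W_0$. □

**Theorem 1 (Decoding).** *Assume regime (A) or (B). Let the actions be chosen by any rule, which may depend on the GTM and on all earlier readings. With probability at least $1-\delta$, over the entire run, every decoded state is the true state and at most $W=nW_0$ places are flagged.*

*In regime (A), $W$ is polynomial in $n$, $m$ and $1/\delta$. In regime (B), it is bounded by one fixed polynomial in $n$, $m$, $b$, $1/\varepsilon$ and $1/\delta$. The number of arithmetic operations is polynomial in these parameters and in the number of places.*

*Proof.* Apply Lemma 5 to each of the $n$ atoms. The bounds on $W$ follow from the definitions of the parameters and from Lemma 1. For each atom, the scores of an annotation are computed in one pass over the tree. A constant number of passes is needed after each new place and after each of at most $\ell$ revisions. □

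The decoder uses neither $k$ nor $D$, and it does not choose actions. It can therefore also be used to clean a recorded trajectory for an offline learner.

In the rest of this section we assume the event of Theorem 1. A state node *represents* itself, and a flagged place represents its true state.

**Lemma 6.** *Throughout Algorithm 2, the schemas of the GTM remain candidates, and every defined outcome agrees with the GTM on the represented states. Between iterations, $q$ represents the current state.*

*Proof.* We use induction on the iterations. The claims hold initially. An outcome on which all candidates agree is the outcome in the GTM, because its schema is a candidate. Hence the path in step 1(b) is executable and reaches the state represented by $q'$.

Decoded states are true, so the new table entry is true. It therefore removes no schema of the GTM, and the new $q$ represents the current state. □

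**Theorem 2 (Termination).** *In regime (A) or (B), on the event of Theorem 1, Algorithm 2 executes at most*

$$T=\big(N+(2^k+1)\,mW\big)(D+W+1)$$

*actions. For fixed $k$, this is polynomial in $D$ and in the parameters of Theorem 1.*

*Proof.* Every iteration fills a new table entry $(q',a)$ with an outcome $o$. There are three cases.

- The node $q'$ is a flagged place. This happens at most $mW$ times.
- The node $q'$ is a state node and $o$ is a flagged place. An action changes at most $k$ atoms, so it maps at most $2^k$ states to any given state. This happens at most $2^kmW$ times.
- Neither is a flagged place. The candidates disagreed on $(q',a)$, so at least one is removed. This happens at most $N$ times.

It remains to show that the path $q_0,\dots,q_j$ of step 1(a) has length $j\le D+W$. Suppose that $j>D$. Then no node within distance $D$ of $q_0$ has an open pair. By Lemma 6, every plan of length at most $D$ that is executable from the current state can be followed in the graph.

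For $i>D$, the state represented by $q_i$ is therefore also represented by a node within distance $D$ of $q_0$. That node differs from $q_i$, which is at distance $i$. A state is represented by at most two nodes, and by two only if it is a flagged place. So $q_{D+1},\dots,q_j$ represent distinct flagged places, and $j-D\le W$. □

**Theorem 3 (Correctness and integrity).** *In regime (A) or (B), on the event of Theorem 1, and hence with probability at least $1-\delta$, Algorithm 2 returns a domain $\mathcal M$ and a state $\hat s$ that are exact from the final state outside $X$. The set $X$ has at most $W$ places.*

*Proof.* By Lemma 6, the GTM and the true states of the flagged places satisfy the constraints of step 2. So a solution $(\mathcal M,\iota)$ exists. Consider any solution.

Every defined outcome agrees with $\mathcal M$ under $\iota$. For table entries, this is the constraint of step 2. For the other outcomes, it holds because $\mathcal M$ consists of remaining candidates.

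At termination, no node reachable from $q$ has an open pair. Every action sequence $\pi$ can therefore be followed in the graph from $q$ until it fails or ends. By induction on its length, $\pi$ fails in the graph exactly when it fails in $\mathcal M$ from $\iota(q)$. By Lemma 6, this is also exactly when it fails in $\mathcal M'$ from $s_f$.

If $\pi$ ends at a node $q'$, then $\mathcal M$ reaches $\iota(q')$ and $\mathcal M'$ reaches the state represented by $q'$. These coincide unless $q'$ is a flagged place. □

## Lower bound

We now show that a sensor with less information makes exploration exponentially long.

**Theorem 4 (Impossibility).** *Fix $b\ge2$ and a standard sensor with $I<\ln b$. For every sufficiently large $d$, there is a family of strongly connected environments with common predicates and operator names, branching factor $b$, $k=4$, $n,m=O(bd)$ and $D\le4d+2$, with the following property.*

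*Suppose that, in every environment of the family, an agent halts within $T$ actions and satisfies condition 1 of Definition 2 with probability at least $1/2$. Then*

$$T+1\ge\tfrac14\exp\big(d(\ln b-I)/2\big).$$

*This holds even if the agent can reset and has unlimited computation.*

*Proof.* All predicates and operators are nullary. The atoms are $p$, the atoms $\mathit{at}_i$ and $\mathit{back}_i$ for $0\le i\le d$, and the atoms $\mathit{rec}_{i,j}$ for $1\le i\le d$ and $1\le j\le b$. The initial state is $\{\mathit{back}_0\}$. For a secret word $\omega\in\{1,\dots,b\}^d$, the domain $\mathcal M_\omega$ has the following operators.

| Operator | Preconditions | Adds | Deletes |
|---|---|---|---|
| $\mathit{start}$ | $\mathit{back}_0$ | $\mathit{at}_0,\ p$ | $\mathit{back}_0$ |
| $\mathit{go}_{i,j}$ | $\mathit{at}_{i-1}$ | $\mathit{at}_i,\ \mathit{rec}_{i,j}$ | $\mathit{at}_{i-1}$, and $p$ if $j\ne\omega_i$ |
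| $\mathit{leave}$ | $\mathit{at}_d$ | $\mathit{back}_d$ | $\mathit{at}_d,\ p$ |
| $\mathit{unlock}$ | $\mathit{at}_d,\ p$ | $\mathit{back}_d$ | $\mathit{at}_d,\ p$ |
| $\mathit{undo}_{i,j}$ | $\mathit{back}_i,\ \mathit{rec}_{i,j}$ | $\mathit{back}_{i-1}$ | $\mathit{back}_i,\ \mathit{rec}_{i,j}$ |

Let $\mathcal M_0$ be the same domain, except that every $\mathit{go}$ action deletes $p$.

In all these domains, the reachable states correspond bijectively to *configurations* $(\mathit{at},\nu)$ and $(\mathit{back},\nu)$, where $\nu$ is the recorded word, of length at most $d$. Every configuration lies on a cycle of length $2d+2$ through the initial one. This gives strong connectivity and the bound on $D$.

In $\mathcal M_\omega$, the atom $p$ is true exactly at the configurations $(\mathit{at},\nu)$ for which $\nu$ is a prefix of $\omega$. In $\mathcal M_0$, it is true only at $(\mathit{at},\nu)$ with $\nu$ empty. As transition systems on configurations, the two domains differ only in whether $\mathit{unlock}$ succeeds at $(\mathit{at},\omega)$.

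Draw the agent's random bits and the readings of all configurations in advance. Let $P_\omega$ and $P_0$ be the resulting laws. They differ only in the readings of $p$ at the $d$ nonempty prefixes of $\omega$. The likelihood ratio $\Lambda_\omega=dP_\omega/dP_0$ has one factor for each of these readings. The factor is $\alpha/\eta$, $1$ or $\eta/\alpha$ when the reading is $1$, $?$ or $0$, respectively.

Under $P_\omega$, the variable $\ln\Lambda_\omega$ is thus a sum of $d$ independent, identically distributed, bounded variables of mean $I$. Put $\Delta=(\ln b-I)/2$. By the law of large numbers, for large $d$,

$$P_\omega\big(\Lambda_\omega>e^{d(I+\Delta)}\big)\le1/4.$$

For every configuration, fix a route to the initial one that does not use $\mathit{unlock}$. For a word $\nu$ of length $d$, let $\pi_\nu$ follow this route from the agent's final configuration, execute $\mathit{start}$, enter $\nu$, and execute $\mathit{unlock}$. Say that an output *names* $\omega$ if $\pi_\omega$ is the only such plan executable in it from $\hat s$. An output that satisfies condition 1 in $\mathcal M_\omega$ names $\omega$.

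Let $A_\omega$ be the set of draws for which the agent, run on the transitions of $\mathcal M_0$, does one of the following within $T$ actions: it tries $\mathit{unlock}$ at $(\mathit{at},\omega)$, or it halts with an output that names $\omega$. Each draw belongs to at most $T+1$ of the sets $A_\omega$.

For a fixed draw, the runs on $\mathcal M_0$ and $\mathcal M_\omega$ coincide until $\mathit{unlock}$ is tried at $(\mathit{at},\omega)$. This remains true with resets. Hence success in $\mathcal M_\omega$ implies $A_\omega$, and

$$\frac12\le\frac1{b^d}\sum_\omega P_\omega(A_\omega)\le\frac14+\frac{e^{d(I+\Delta)}}{b^d}\sum_\omega P_0(A_\omega)\le\frac14+(T+1)e^{-d\Delta}.$$

Rearranging gives the claim. □

**Corollary 1 (Threshold).** *Fix $k\ge4$, $\varepsilon\in(0,1)$ and $b\ge b_0(\varepsilon)$. At error rate at most $(1-\varepsilon)/b$, a model that is exact from the final state outside a set of polynomial size can be learned with probability $1-\delta$, using a number of actions polynomial in $n,m,D$ and $1/\delta$. For the standard sensor with any error rate $\eta\in[1/b,1/2)$, the worst case requires $2^{\Omega(n)}$ actions, even for $\delta=1/2$ and $m,D=O(n)$.*

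*Proof.* The first claim is Theorems 2 and 3 in regime (B). For the second,

$$I=(1-2\eta)\ln\frac{1-\eta}{\eta}<\ln\frac1\eta\le\ln b,$$

so Theorem 4 applies. □

The lower bound grants the agent the recognition of places. With a standard sensor and many atoms, the upper bound does not need it.

**Corollary 2 (Learning from readings alone).** *Consider a standard sensor in regime (A) or (B), and an agent that is not told its place number. If it treats equal reading vectors as the same place, the conclusions of Theorems 2 and 3 hold with probability at least*

$$1-\delta-(T+1)^2\max(\alpha,\beta)^n,$$

*where $T$ is the bound of Theorem 2.*

*Proof.* Couple the run with one that uses the true place numbers. The two agree until a new place has the same reading vector as an earlier one. For a given earlier place, this has conditional probability at most $\max(\alpha,\beta)^n$. Take a union bound over the pairs among the first $T+1$ places. □

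For a fixed sensor, the additional term is exponentially small in $n$ whenever $T$ is polynomial in $n$.

## Conclusions

For STRIPS operators of bounded size, exact online learning tolerates persistent random errors up to a rate of $(1+o(1))/b$ per atom, as the branching factor $b$ grows. Below this rate, the inertia of STRIPS states provides enough redundancy to correct the sensor while the action model is still unknown. From rate $1/b$ on, errors can imitate the trail left by a useful plan, and finding that plan can take exponentially many actions.

Several questions remain open. For fixed $b$, our general bounds leave the interval $\ln b\le I\le1+\ln(b+1)$ undecided, except where regime (B) applies. The polynomial bounds have not been optimised. The guarantee concerns the explored instance, and we do not prove that the learned schemas transfer to other sets of constants. Finally, the analysis covers neither conditional effects nor errors whose correlation across states violates Definition 1.
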